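# Online Dictionary Learning Without Strong Convexity: A Unified Convergence Analysis of Stochastic Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online dictionary learning algorithm of Mairal, Bach, Ponce and Sapiro is a standard tool for factorizing streaming data. Its convergence proof assumes that the averaged Gram matrix of the sparse codes stays uniformly positive definite along the run. This is a hypothesis on the trajectory, and it can fail with probability one. Later analyses either keep it or change the algorithm. We show that it is unnecessary. For every bounded data distribution, the objective values of the unmodified algorithm converge almost surely, and every limit point of the dictionaries is stationary. The result allows mini-batches, forgetting weights, inexact updates and non-unique codes. It follows from a general theorem on stochastic majorization-minimization, in which strong convexity is replaced by a condition that every bounded exp-concave surrogate satisfies. An example shows that convexity alone is not enough. Under a density condition on the data, we also prove convergence of the practical variant that makes one pass of block coordinate descent per sample.

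## 1. Introduction

Dictionary learning is widely used in image processing, audio analysis and neuroimaging. It represents a signal $x\in\mathbb R^m$ as a sparse combination of the columns, or atoms, of a matrix $D=(d_1,\dots,d_k)$. Training the dictionary is the non-convex stochastic problem

$$
\min_{D\in\Theta} f(D)=\mathbb E_{X\sim P}[\ell(X,D)],\qquad
\ell(x,D)=\min_{\alpha\in\mathbb R^k}\Big\{\tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1\Big\},
\tag{1}
$$

where $\lambda>0$ and $\Theta=\{D:\|d_j\|\le1\text{ for all }j\}$. The online dictionary learning (ODL) algorithm of Mairal et al. [10] processes a stream $X_1,X_2,\dots$ by

$$
\text{ODL:}\quad
\begin{cases}
\alpha_t\in\arg\min_\alpha\ \tfrac12\|X_t-D_{t-1}\alpha\|^2+\lambda\|\alpha\|_1,\\[2pt]
A_t=A_{t-1}+\alpha_t\alpha_t^\top,\qquad B_t=B_{t-1}+X_t\alpha_t^\top,\\[2pt]
D_t\in\arg\min_{D\in\Theta}\ \tfrac12\operatorname{tr}(DA_tD^\top)-\operatorname{tr}(D^\top B_t).
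\end{cases}
\tag{2}
$$

Each sample contributes a quadratic upper bound on its own loss, and $D_t$ minimizes the sum of these bounds. No learning rate has to be tuned. The same principle for general losses is called stochastic majorization-minimization (SMM) [9, 12].

The convergence theorem of [10] requires a constant $\kappa_1>0$ such that

$$
\lambda_{\min}(A_t/t)\ge\kappa_1\qquad\text{for all }t.
\tag{3}
$$

This is Assumption (B) of that paper. It says that every direction in code space keeps being used at a linear rate. It is violated if an atom is used with vanishing frequency, or if two atoms are used in asymptotically fixed proportion. It does not follow from regularity of the data (Proposition B.1). One can enforce it with a ridge penalty on $D$, but this changes the objective and its stationary points.

Condition (3) enters the proof through the estimate $\|D_t-D_{t-1}\|=O(1/t)$. Without this estimate, the usual argument controls the gap between the surrogate and the objective only on average over time. A rarely used atom could then jump, infinitely often, to a non-stationary position. We ask whether this can happen for algorithm (2), and we prove that it almost surely does not.

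### 1.1. Related work

Mairal et al. [10] proved convergence of ODL to the stationary set under (3), for data with a bounded density of compact support, and under a uniqueness condition on the codes. Mairal [9] and Razaviyayn et al. [12] extended the analysis to general losses with strongly convex surrogates. Mensch et al. [11] allowed subsampling and a single pass of block coordinate descent, and Lyu et al. [7] allowed Markovian data. Both works retain an eigenvalue bound of the form (3).

Lyu et al. [8] and Lyu [6] treated surrogates that are not strongly convex. They restored the stability of the iterates by adding a shrinking trust region or a proximal term to the update. Alacaoglu and Lyu [1] studied projected stochastic gradient methods for the same type of objective. So et al. [14] met the problem of rare large jumps in online $k$-means and changed the learning rates to avoid it. These results therefore concern algorithms other than (2). To our knowledge, convergence of (2) without an eigenvalue bound has remained open. Table 1 compares the main guarantees.

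**Table 1.** Almost sure convergence of SMM methods to the stationary set.

| Reference | Problem | Curvature required | Extra stabilization |
|---|---|---|---|
| Mairal et al. [10] | ODL | eigenvalue bound | none |
| Mairal [9]; Razaviyayn et al. [12] | general | strong convexity | none |
| Mensch et al. [11] | ODL, single pass | eigenvalue bound | none |
| Lyu et al. [7] | ODL, Markovian data | eigenvalue bound | none |
| Lyu et al. [8]; Lyu [6] | tensors; general | multi-convexity or weak convexity | trust region or proximal term |
| **Theorem 4.1** | general | condition (5) | none |
| **Corollary 4.1** | ODL | **none** | none |
| **Theorem 4.2** | ODL, single pass | **none** (density condition on $P$) | none |

Our proofs use several known ideas. The convergence of the surrogate values follows the quasi-martingale argument of [9, 10]. Exp-concavity is a familiar substitute for strong convexity in online convex optimization [5], and midpoint conditions similar to (5) appear in [2]. The strategy of showing that each bad time has a fixed chance of lowering a convergent quantity is used in [14]. The new ingredients are a pointwise envelope for the losses of all near-minimizers, a restart of the surrogate average, and a reordering of the samples. Together they replace the stability estimate.

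### 1.2. Contributions

- We prove that SMM converges almost surely to the stationary set for a class of surrogates that may be flat in arbitrary, history-dependent directions. Averaging weights $t^{-\nu}$ are allowed for $\nu\in(2/3,1]$, compared with $\nu\in(3/4,1]$ in [9].
- We deduce that ODL converges for every bounded data distribution, with no hypothesis on its trajectory. Nonnegative and structured matrix factorization are covered as well.
- We prove the same conclusion for ODL with one pass of block coordinate descent per sample, when the density of the data is bounded above and below on a centered ball.

Section 2 fixes the setting and Section 3 describes the algorithms. Section 4 contains the convergence analysis, and Section 5 lists remaining questions. The appendices contain an estimate for Lasso codes and two examples.

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $z_+=\max\{z,0\}$, and $Ph=\int h\,dP$. The parameter is $\theta\in\Theta$, the objective is $f(\theta)=P\ell(\cdot,\theta)$, and $\ell_t=\ell(X_t,\cdot)$. For functions of $\theta$, $\|\cdot\|_\infty$ is the supremum norm on $\Theta$. The filtration $(\mathcal F_t)$ records the samples and all choices made by the algorithm up to time $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

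A point $\theta^*\in\Theta$ is *stationary* if some Clarke subgradient $v$ of $f$ at $\theta^*$ satisfies $\langle v,\theta-\theta^*\rangle\ge0$ for all $\theta\in\Theta$. For continuously differentiable $f$, this is the usual first-order condition.

**Assumption 2.1.** The law $P$ is supported on a compact set $\mathcal X\subset\mathbb R^m$. Each $X_{t+1}$ has law $P$ and is independent of $\mathcal F_t$.

**Assumption 2.2.** The set $\Theta$ is compact and convex, and lies in a bounded open convex set $O\subset\mathbb R^p$. The loss $\ell$ is nonnegative and $L$-Lipschitz on $\mathcal X\times O$.

**Assumption 2.3.** The weights $a_t>0$ are deterministic and nondecreasing. With $W_t=a_1+\dots+a_t$, the ratios $w_t=a_t/W_t$ are nonincreasing and $\sum_t w_t^{3/2}<\infty$.

**Remark 2.1.** Assumption 2.3 covers uniform averaging $a_t=1$, the forgetting weights $a_t=t^q$ with $q>0$ suggested in [10], and $w_t=t^{-\nu}$ with $2/3<\nu\le1$. A mini-batch of fixed size is treated as one sample from a product law, with losses and surrogates averaged over the batch.

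## 3. Stochastic majorization-minimization algorithms

### 3.1. Online matrix factorization

Let $\mathcal A\subset\mathbb R^k$ be compact and let $\Omega:\mathcal A\to[0,\infty)$ be continuous. Consider

$$
\ell(x,D)=\min_{\alpha\in\mathcal A}\Big\{\tfrac12\|x-D\alpha\|^2+\Omega(\alpha)\Big\},\qquad
g_t(D)=\tfrac12\|X_t-D\alpha_t\|^2+\Omega(\alpha_t),
\tag{4}
$$

where $\alpha_t$ is any optimal code for $(X_t,D_{t-1})$. This loss is a minimum of uniformly Lipschitz functions, so it satisfies Assumption 2.2.

Problem (1) has this form, because every optimal code obeys $\lambda\|\alpha\|_1\le\|x\|^2/2$, whatever $D$ is. The same reasoning applies to the elastic net, the group Lasso and their nonnegative versions.

### 3.2. Surrogate functions

**Assumption 3.1.** There are constants $G,\kappa>0$ with the following property. For $t\ge1$, the surrogate $g_t$ is continuous and $\mathcal F_t$-measurable, $\ell_t\le g_t\le G$ on $O$, and $g_t(\theta_{t-1})=\ell_t(\theta_{t-1})$. Moreover, for all $\theta,\theta'\in\Theta$,

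$$
g_t\Big(\frac{\theta+\theta'}2\Big)\le\frac{g_t(\theta)+g_t(\theta')}2-\kappa\big(g_t(\theta)-g_t(\theta')\big)^2.
\tag{5}
$$

Condition (5) asks for curvature only between points where the value changes. It gives no lower bound on the Hessian. Table 2 lists surrogates that satisfy it.

**Table 2.** Surrogates satisfying (5). Here $\Delta=g(\theta)-g(\theta')$, and the defect is $\frac12g(\theta)+\frac12g(\theta')-g(\frac{\theta+\theta'}2)$.

| Surrogate | Lower bound on the defect | $\kappa$ |
|---|---|---|
| (4), with residual norms at most $R_0$ on $\Theta$ | $\lVert(D-D')\alpha_t\rVert^2/8$ | $1/(8R_0^2)$ |
| $\mu$-strongly convex and $L$-Lipschitz | $\mu\lVert\theta-\theta'\rVert^2/8$ | $\mu/(8L^2)$ |
| $e^{-\eta g}$ concave and $0\le g\le G$ | $\eta^{-1}\log\cosh(\eta\Delta/2)$ | depends on $\eta$ and $G$ |

**Remark 3.1.** For the first row, note that $|g_t(D)-g_t(D')|\le R_0\|(D-D')\alpha_t\|$. Thus (5) always holds in matrix factorization. By Jensen's inequality, it is preserved under averaging over a mini-batch.

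### 3.3. The general algorithm

Let $g_0:\Theta\to[0,G]$ be a fixed continuous convex function, possibly zero.

> **Algorithm 1: Stochastic majorization-minimization**
>
> **Input:** $\theta_0\in\Theta$, weights $(a_t)$, and $S_0=g_0$.
>
> For $t=1,2,\dots$:
> 1. Draw $X_t$ and choose a surrogate $g_t$ of $\ell_t$ at $\theta_{t-1}$.
> 2. Set $S_t=S_{t-1}+a_tg_t$.
> 3. Choose $\theta_t\in\Theta$ with $S_t(\theta_t)\le S_t(\theta_{t-1})$.

We measure the surrogate value and the accuracy of Step 3 by

$$
\Phi_t=\frac{S_t(\theta_t)}{W_t},\qquad
\gamma_t=\frac{S_t(\theta_t)-\min_\Theta S_t}{a_t}.
$$

Since $g_{t+1}$ is tight at $\theta_t$, Step 3 gives

$$
S_{t+1}(\theta_{t+1})\le S_t(\theta_t)+a_{t+1}\ell_{t+1}(\theta_t).
\tag{6}
$$

**Remark 3.2.** ODL is Algorithm 1 with the surrogates (4), $a_t=1$ and $\gamma_t=0$. The usual initialization $A_0=t_0I$, $B_0=t_0D_0$, with $t_0\ge0$, corresponds to $g_0(D)=\frac{t_0}2\|D-D_0\|^2$.

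## 4. Main results

### 4.1. Technical lemmas

Assumptions 2.1–2.3 and 3.1 are in force throughout this subsection. The first two lemmas are standard. They show that $f(\theta_t)\le\Phi_t+o(1)$. The other three lead to the reverse inequality.

**Lemma 4.1.** Let $\mathcal U$ be a bounded subset of a Euclidean space, and let $h$ be Lipschitz on $\mathcal X\times\mathcal U$. There is a constant $C$ such that, for every finite deterministic sequence $(c_s)$,

$$
\Big(\mathbb E\sup_{u\in\mathcal U}\Big|\sum_s c_s\big(h(X_s,u)-Ph(\cdot,u)\big)\Big|^4\Big)^{1/4}\le C\Big(\sum_s c_s^2\Big)^{1/2}.
$$

In particular, $W_t^{-1}\sum_{s\le t}a_sh(X_s,u)\to Ph(\cdot,u)$ uniformly in $u$, almost surely.

*Proof.* Call the centered sum $Z(u)$ and put $\sigma^2=\sum c_s^2$. By Hoeffding's inequality, $Z(u)$ and $Z(u)-Z(u')$ are sub-Gaussian with scales $O(\sigma)$ and $O(\sigma\|u-u'\|)$. Dudley's inequality in its tail form [15, Section 8.1] bounds each moment of the supremum of such a process in terms of the entropy integral of $\mathcal U$. This integral is finite, which gives the first claim.

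For $c_s=a_s/W_t$, monotonicity of $(a_s)$ gives $\sigma^2\le w_t$. The fourth moments are then $O(w_t^2)$, which is summable. ∎

Write $\hat f_t=W_t^{-1}\sum_{s\le t}a_s\ell_s$.

**Lemma 4.2.** Almost surely, $\Phi_t$ converges and $\limsup_t\,(f(\theta_t)-\Phi_t)\le0$.

*Proof.* Majorization gives $\Phi_t\ge\hat f_t(\theta_t)\ge0$. The second claim therefore follows from Lemma 4.1. By (6),

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t+w_{t+1}\big(f(\theta_t)-\Phi_t\big)\le\Phi_t+w_{t+1}\|f-\hat f_t\|_\infty .
$$

The last term has expectation $O(w_t^{3/2})$, so it is almost surely summable. A nonnegative adapted sequence with summable upward drift converges almost surely [13]. ∎

Without strong convexity, the near-minimizers of $S_n$ may form a large set. Define

$$
\Theta_n=\Big\{\theta\in\Theta:S_n(\theta)\le\min_\Theta S_n+\sqrt{w_n}\,W_n\Big\},\qquad
U_n(x)=\max_{\theta\in\Theta_n}\ell(x,\theta).
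$$

The next lemma shows that $\Phi_n$ bounds the expected loss even if the near-minimizer is chosen adversarially after the sample is seen.

**Lemma 4.3.** Almost surely, $\limsup_n\,(PU_n-\Phi_n)\le0$.

*Proof.* Fix $\delta>0$. There is a deterministic integer $J$ such that every nonempty subset of $\Theta$ contains a $\delta$-net of at most $J$ points. Let $\theta^1,\dots,\theta^J$ be such a net of $\Theta_n$, with repetitions if needed.

Sum (5) with weights $a_s$ and use the convexity of $g_0$. This gives

$$
\kappa\sum_{s\le n}a_s\big(g_s(\theta^j)-g_s(\theta^1)\big)^2
\le\frac{S_n(\theta^j)+S_n(\theta^1)}2-S_n\Big(\frac{\theta^j+\theta^1}2\Big)
\le\sqrt{w_n}\,W_n.
\tag{7}
$$

Apply Lemma 4.1 to the function $\max_j\ell(x,\theta^j)$, indexed by $\Theta^J$. The convergence there is uniform, so it applies to our random net. Hence

$$
\begin{aligned}
PU_n&\le\frac1{W_n}\sum_{s\le n}a_s\max_j g_s(\theta^j)+L\delta+o(1)\\
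&\le\frac{S_n(\theta^1)}{W_n}+\sum_{j=1}^J\frac1{W_n}\sum_{s\le n}a_s\big|g_s(\theta^j)-g_s(\theta^1)\big|+L\delta+o(1)\\
&\le\Phi_n+\sqrt{w_n}+J\kappa^{-1/2}w_n^{1/4}+L\delta+o(1).
\end{aligned}
$$

The last step uses (7) and the Cauchy–Schwarz inequality. Let $n\to\infty$, and then let $\delta\to0$ along a sequence. ∎

We now restart the average at a time $n$. Let $\bar n$ be the first $t$ with $W_t\ge2W_n$. For $t>n$, put

$$
V_t=W_t-W_n,\qquad v_t=\frac{a_t}{V_t},\qquad
\hat f_{n,t}=\frac1{V_t}\sum_{s=n+1}^ta_s\ell_s,\qquad
Y_t=\frac{S_t(\theta_t)-\min_\Theta S_n}{V_t}.
$$

**Lemma 4.4.** Suppose that $w_n\le1/2$.

**(a)** We have $Y_{n+1}\le\gamma_n+\ell_{n+1}(\theta_n)$ and, for $t>n$,

$$
\hat f_{n,t}(\theta_t)\le Y_t,\qquad Y_{t+1}\le(1-v_{t+1})Y_t+v_{t+1}\ell_{t+1}(\theta_t).
$$

**(b)** For $n<t\le\bar n$, we have $a_n\le a_t\le4a_n$ and $v_t\le4/(t-n)$.

**(c)** We have $(\Phi_n-\Phi_{\bar n})_+\ge\frac12(\Phi_n-Y_{\bar n})$.

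**(d)** There is a constant $C_1$, independent of $n$ and $K$, such that for $1\le K\le\bar n-n$,

$$
\mathbb E_{n+K}Y_{\bar n}\le Y_{n+K}+\|\hat f_{n,n+K}-f\|_\infty+C_1K^{-1/2}.
$$

*Proof.* (a) The upper bounds follow from (6) and $a_n\le a_{n+1}$. The lower bound follows from $S_t(\theta_t)\ge\min_\Theta S_n+\sum_{s=n+1}^ta_s\ell_s(\theta_t)$.

(b) We have $W_{\bar n}=W_{\bar n-1}/(1-w_{\bar n})\le4W_n$. Hence $a_t=w_tW_t\le4w_nW_n=4a_n$. Also $V_t\ge(t-n)a_n$.

(c) By definition, $W_{\bar n}\Phi_{\bar n}\le W_n\Phi_n+V_{\bar n}Y_{\bar n}$. Therefore

$$
\Phi_n-\Phi_{\bar n}\ge\frac{V_{\bar n}}{W_{\bar n}}(\Phi_n-Y_{\bar n}),
$$

and $V_{\bar n}/W_{\bar n}\ge1/2$. The claim is trivial if $\Phi_n-Y_{\bar n}$ is negative.

(d) By (a),

$$
\mathbb E_tY_{t+1}\le Y_t+v_{t+1}\|\hat f_{n,t}-f\|_\infty .
$$

For $t\ge n+K$, split $\hat f_{n,t}$ at time $n+K$. The later samples are independent of $\mathcal F_{n+K}$, and their squared coefficients sum to at most $v_t$. Lemma 4.1 gives

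$$
\mathbb E_{n+K}\|\hat f_{n,t}-f\|_\infty\le\frac{V_{n+K}}{V_t}\|\hat f_{n,n+K}-f\|_\infty+C\sqrt{v_t}.
$$

Multiply by $v_{t+1}$ and sum over $n+K\le t<\bar n$. Since $v_{t+1}/V_t=1/V_t-1/V_{t+1}$, the coefficients of the first term sum to at most one. By (b), the second terms sum to at most $8C\sum_{j\ge K}j^{-3/2}\le24CK^{-1/2}$. ∎

The following lemma is the main step. If the objective lies well below the surrogate value at a single time, then the surrogate value has a fixed chance of dropping. The favorable event is that the next samples are typical as a set but arrive in a special order.

**Lemma 4.5.** For each $\varepsilon\in(0,1)$ there are deterministic $c>0$ and $n_0$ with the following property. For $n\ge n_0$, on the event

$$
f(\theta_n)\le\Phi_n-\varepsilon,\qquad\gamma_n\le c,\qquad PU_n\le\Phi_n+c,
\tag{8}
$$

we have $\mathbb E_n(\Phi_n-\Phi_{\bar n})_+\ge c$.

*Proof.* **Step 1: constants.** For $r\in(0,1)$, partition $\mathcal X$ into at most $C_2r^{-m}$ Borel cells of diameter at most $r$, where $C_2$ depends only on $\mathcal X$. Put

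$$
\pi=r^{m+1},\qquad K=\lceil\pi^{-4}\rceil,\qquad\delta=K^{-1/3}.
$$

As $r\to0$, we have $r\log K\to0$ and $\delta/\pi\to0$. Fix $r$ so small that

$$
3GC_2r\le\frac\varepsilon2,\qquad
Lr(3+4\log K)\le\frac\varepsilon8,\qquad
4\delta+C_1K^{-1/2}\le\frac{\varepsilon\pi}{32},
\tag{9}
$$

and so that the failure probability in Step 3 is at most $1/2$. Set $c=\varepsilon\pi/(64\,K!)$.

For $n<s\le n+K$, we have $1\le a_s/a_n\le W_s/W_n\le(1-w_n)^{-K}$, and the right side tends to one. We can thus choose $n_0$ such that, for $n\ge n_0$, we have $w_n\le1/2$, $W_n\ge1$, $n+K\le\bar n$, and

$$
(1+4GK)w_n\le\sqrt{w_n},\qquad
\sum_{s=n+1}^{n+K}\Big|\frac{a_s}{V_{n+K}}-\frac1K\Big|\le\frac\delta{3G+1}.
\tag{10}
$$

Condition on $\mathcal F_n$ and suppose that (8) holds. For $n\le t\le n+K$, inequality (6) and Lemma 4.4(b) give

$$
S_n(\theta_t)\le S_t(\theta_t)\le\min_\Theta S_n+(1+4GK)a_n .
$$

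By (10), all these iterates lie in $\Theta_n$, whatever the new samples are.

**Step 2: a cell on which $\theta_n$ has small loss.** Let $U=U_n+(\Phi_n-PU_n)_+$. This function is $L$-Lipschitz and dominates $\ell(\cdot,\theta)$ for every $\theta\in\Theta_n$. Since $\Phi_n\le2G$, it satisfies

$$
0\le U\le3G,\qquad\Phi_n\le PU\le\Phi_n+c.
$$

The function $h=U-\ell(\cdot,\theta_n)$ has $Ph\ge\varepsilon$. Cells of mass less than $\pi$ have total mass at most $C_2r$, so they contribute at most $\varepsilon/2$ to $Ph$. Hence there is a cell $Q$ with $P(Q)\ge\pi$ on which the mean of $h$ is at least $\varepsilon/2$. Take the first such cell. As $h$ is $2L$-Lipschitz,

$$
\ell(x,\theta_n)\le U(x)-\varepsilon/2+2Lr\qquad(x\in Q).
\tag{11}
$$

**Step 3: the favorable event.** Let $P_K$ be the unweighted empirical measure of $X_{n+1},\dots,X_{n+K}$. Let $\mathcal T$ be the event that

$$
\sup_{\theta\in\Theta}|P_K\ell(\cdot,\theta)-f(\theta)|\le\delta,\qquad
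|P_KU-PU|\le\delta,\qquad|P_K(Q)-P(Q)|\le\delta .
$$

By Lemma 4.1 and Chebyshev's inequality, $\mathcal T$ fails with probability $O(1/(K\delta^2))=O(K^{-1/3})$. The implied constant does not depend on $n$, $r$, $U$ or $Q$.

Let $\mathcal E\subset\mathcal T$ be the event that, in addition, all of these samples that lie in $Q$ come before all those that do not. The event $\mathcal T$ is invariant under permutations of the $K$ samples, and each of its outcomes has a permutation in $\mathcal E$. Exchangeability yields

$$
\mathbb P(\mathcal E\mid\mathcal F_n)\ge\frac1{2\,K!}.
\tag{12}
$$

**Step 4: the value of $Y_{n+K}$ on $\mathcal E$.** Let $N$ be the number of these samples in $Q$. Then $N/K\ge\pi-\delta\ge\pi/2$. For $n<t<n+N$, the samples $X_{n+1},\dots,X_{t+1}$ all lie in $Q$. Therefore

$$
\ell_{t+1}(\theta_t)\le\hat f_{n,t}(\theta_t)+Lr\le Y_t+Lr .
$$

By Lemma 4.4(a), $Y_{t+1}\le Y_t+Lr\,v_{t+1}$. Summing and using Lemma 4.4(b), we obtain

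$$
Y_{n+N}\le c+\ell_{n+1}(\theta_n)+4Lr\log K.
$$

For each $s$ with $n<s\le n+N$, we have $\ell_{n+1}(\theta_n)\le\ell_s(\theta_n)+Lr$. Together with (9), (11) and $c\le\varepsilon/8$, this gives $Y_{n+N}\le U(X_s)-\varepsilon/4$. Consequently,

$$
V_{n+N}Y_{n+N}\le\sum_{s=n+1}^{n+N}a_s\big(U(X_s)-\varepsilon/4\big).
$$

For $n+N\le t<n+K$, we use only that $\theta_t\in\Theta_n$. By (6),

$$
V_{t+1}Y_{t+1}\le V_tY_t+a_{t+1}U(X_{t+1}).
$$

Adding these inequalities and applying (10), we find that on $\mathcal E$

$$
Y_{n+K}\le\sum_{s=n+1}^{n+K}\frac{a_s}{V_{n+K}}\Big(U-\frac\varepsilon4\mathbf 1_Q\Big)(X_s)
\le\Phi_n+c+2\delta-\frac{\varepsilon\pi}8 .
$$

Inequality (10) also gives $\|\hat f_{n,n+K}-f\|_\infty\le2\delta$ on $\mathcal E$.

**Step 5: the gain persists.** The event $\mathcal E$ belongs to $\mathcal F_{n+K}$. On this event, Lemma 4.4(d) and (9) give

$$
\mathbb E_{n+K}Y_{\bar n}\le\Phi_n+c+4\delta+C_1K^{-1/2}-\frac{\varepsilon\pi}8\le\Phi_n-\frac{\varepsilon\pi}{16}.
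$$

By Lemma 4.4(c) and (12),

$$
\mathbb E_n(\Phi_n-\Phi_{\bar n})_+\ge\frac1{2\,K!}\cdot\frac12\cdot\frac{\varepsilon\pi}{16}=c.\qquad∎
$$

### 4.2. Convergence analysis without strong convexity

**Theorem 4.1.** Let $(\theta_t)$ be generated by Algorithm 1 under Assumptions 2.1–2.3 and 3.1. Suppose that $\gamma_t\to0$ almost surely, as is the case for exact minimization. Then the following statements hold almost surely.

**(i)** The sequences $f(\theta_t)$ and $\Phi_t$ converge to the same limit.

**(ii)** Suppose that each $g_t$, $t\ge1$, has a gradient on $O$ that is $L$-Lipschitz and bounded by $L$. Then every limit point $\theta^*$ admits a vector $v$ such that

$$
\begin{aligned}
f(\theta)&\le f(\theta^*)+\langle v,\theta-\theta^*\rangle+\tfrac L2\|\theta-\theta^*\|^2&&(\theta\in O),\\
0&\le\langle v,\theta-\theta^*\rangle&&(\theta\in\Theta).
\end{aligned}
\tag{13}
$$

**(iii)** Suppose instead, as in [9], that each error $g_t-\ell_t$ has an $L$-Lipschitz gradient on $O$. Then every limit point $\theta^*$ satisfies

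$$
f(\theta)\ge f(\theta^*)-\tfrac L2\|\theta-\theta^*\|^2\qquad(\theta\in\Theta).
$$

In cases (ii) and (iii), the distance from $\theta_t$ to the stationary set tends to zero.

*Proof.* (i) The variables $Z_n=(\Phi_n-\Phi_{\bar n})_+$ are uniformly bounded, and they tend to zero almost surely by Lemma 4.2. For any such sequence, $\mathbb E[Z_n\mid\mathcal F_n]\to0$ almost surely. This is the dominated convergence theorem for conditional expectations [4, Section 4.6].

By Lemma 4.5, for each $\varepsilon$ the event (8) therefore occurs only finitely often. Its second and third conditions hold for all large $n$, by hypothesis and by Lemma 4.3. Hence $f(\theta_n)>\Phi_n-\varepsilon$ for all large $n$. Let $\varepsilon\to0$ along a sequence and apply Lemma 4.2.

For the other parts, put $\bar g_t=W_t^{-1}\sum_{s=1}^ta_sg_s$, and take a subsequence along which $\theta_t\to\theta^*$. On $\Theta$, the function $\bar g_t$ differs from $S_t/W_t$ by at most $G/W_t$. By (i) and $\gamma_tw_t\to0$, along this subsequence

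$$
\bar g_t(\theta_t)\to f(\theta^*),\qquad\min_\Theta\bar g_t\to f(\theta^*).
\tag{14}
$$

Also $\hat f_t\to f$ uniformly on $O$, by Lemma 4.1.

(ii) Pass to a further subsequence with $\nabla\bar g_t(\theta_t)\to v$. For $\theta\in O$,

$$
\bar g_t(\theta)\le\bar g_t(\theta_t)+\langle\nabla\bar g_t(\theta_t),\theta-\theta_t\rangle+\tfrac L2\|\theta-\theta_t\|^2 .
$$

Bounding the left side below by $\hat f_t(\theta)$ and taking limits gives the first line of (13). For $\theta\in\Theta$, we may instead bound it below by $\min_\Theta\bar g_t$, which gives

$$
0\le\langle v,\theta-\theta^*\rangle+\tfrac L2\|\theta-\theta^*\|^2 .
$$

Moving $\theta$ toward $\theta^*$ along a segment yields the second line of (13). The first line makes $v$ a Fréchet supergradient of the Lipschitz function $f$, and hence a Clarke subgradient. Thus $\theta^*$ is stationary.

(iii) The function $h_t=\bar g_t-\hat f_t$ is nonnegative on $O$ and has an $L$-Lipschitz gradient. By (14), $h_t(\theta_t)\to0$. The set $O$ contains a fixed neighborhood of $\Theta$, so for all small $r>0$,

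$$
r\|\nabla h_t(\theta_t)\|\le h_t(\theta_t)+Lr^2/2 .
$$

Hence $\nabla h_t(\theta_t)\to0$. For $\theta\in\Theta$, it follows that

$$
\hat f_t(\theta)=\bar g_t(\theta)-h_t(\theta)\ge\min_\Theta\bar g_t-\tfrac L2\|\theta-\theta_t\|^2-o(1).
$$

Taking limits gives the stated inequality. Thus $\theta^*$ minimizes $f+\frac L2\|\cdot-\theta^*\|^2$ over $\Theta$, and so it is stationary.

The last assertion follows from the compactness of $\Theta$. ∎

**Corollary 4.1.** Let $P$ be any distribution with bounded support. Run ODL (2) from any $D_0\in\Theta$, with any $t_0\ge0$ and any adapted choice among optimal codes and optimal dictionaries. Almost surely, $f(D_t)$ converges and every limit point $D^*$ of $(D_t)$ is stationary. If the optimal code $\alpha(x)$ at $D^*$ is unique for $P$-almost every $x$, then

$$
\Big\langle\mathbb E\big[(D^*\alpha(X)-X)\alpha(X)^\top\big],\,D-D^*\Big\rangle\ge0\qquad(D\in\Theta).
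\tag{15}
$$

The same holds for every loss (4), every compact convex $\Theta$, every fixed batch size, all weights in Assumption 2.3, and inexact updates with $\gamma_t\to0$.

*Proof.* Sections 3.1 and 3.2 verify Assumptions 2.2 and 3.1. The surrogates are quadratics with uniformly bounded coefficients, so Theorem 4.1(ii) applies for a large enough $L$.

If the codes at $D^*$ are almost surely unique, Danskin's theorem and dominated convergence show that $f$ is differentiable at $D^*$. Its gradient is the expectation in (15). The first line of (13) then forces $v=\nabla f(D^*)$. ∎

**Remark 4.1.** Elastic-net codes are always unique, so (15) then holds at every limit point. For the Lasso, Corollary 4.1 recovers the stationarity conclusion of [10] wherever the codes are unique, and it remains valid where they are not.

### 4.3. Convergence with a single pass per sample

In practice, the last line of (2) is often replaced by one pass over the atoms [10]. Starting from $D=D_{t-1}$, one sets, for $j=1,\dots,k$ in turn,

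$$
u_j=d_j+\frac{(B_t-DA_t)e_j}{A_{t,jj}},\qquad d_j\leftarrow\frac{u_j}{\max\{1,\|u_j\|\}},
\tag{16}
$$

skipping any $j$ with $A_{t,jj}=0$. Here $e_j$ is the $j$-th basis vector. Each step minimizes $S_t$ exactly over one atom.

**Theorem 4.2.** Consider problem (1). Suppose that $P$ is supported on a ball centered at the origin, on which its density is bounded above and below by positive constants. Run (2) with the dictionary update replaced by one pass of (16). When the Lasso has several solutions, take the lexicographically smallest. Then $\gamma_t\to0$ almost surely, and the convergence and stationarity conclusions of Corollary 4.1 hold.

*Proof.* The pass does not increase $S_t$, so this is an instance of Algorithm 1 with $a_t=1$. It suffices to prove that $\gamma_t\to0$.

For $Z=(z_1,\dots,z_k)$, put $\|Z\|_t^2=\sum_j(1+A_{t,jj})\|z_j\|^2$. Let $D_t^*$ minimize $S_t$ over $\Theta$. For $D\in\Theta$, first-order optimality gives

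$$
S_t(D)-S_t(D_t^*)\ge\tfrac12\operatorname{tr}\big((D-D_t^*)A_t(D-D_t^*)^\top\big).
$$

Apply Proposition A.2 to each row of $D-D_t^*$. Since $\Theta$ is bounded, there is an almost surely finite $\Xi$ such that

$$
\|D-D_t^*\|_t^2\le\Xi\big(1+S_t(D)-S_t(D_t^*)\big)\qquad(t\ge1,\ D\in\Theta).
\tag{17}
$$

We first bound the progress of one pass, following the usual analysis of cyclic descent [3]. Let

$$
\gamma_t^-=S_t(D_{t-1})-S_t(D_t^*),\qquad\delta_t^2=\sum_jA_{t,jj}\|d_{t,j}-d_{t-1,j}\|^2 .
$$

The $j$-th block problem is $A_{t,jj}$-strongly convex. Hence $\gamma_t^--\gamma_t\ge\delta_t^2/2$.

Let $D^{(j)}$ be the dictionary just after block $j$ is updated. Block optimality gives $\langle\nabla_jS_t(D^{(j)}),d_{t,j}-d_{t,j}^*\rangle\le0$. This also holds for a skipped block, because $S_t$ does not depend on it. Since $|A_{t,ij}|\le\sqrt{A_{t,ii}A_{t,jj}}$,

$$
\|\nabla_jS_t(D_t)-\nabla_jS_t(D^{(j)})\|=\Big\|\sum_{i>j}A_{t,ij}(d_{t,i}-d_{t-1,i})\Big\|\le\sqrt{kA_{t,jj}}\;\delta_t .
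$$

By convexity,

$$
\gamma_t\le\langle\nabla S_t(D_t),D_t-D_t^*\rangle\le k\delta_t\|D_t-D_t^*\|_t .
$$

Combining this with (17), we obtain

$$
\gamma_t+\varphi(\gamma_t)\le\gamma_t^-\le\gamma_{t-1}+g_t(D_{t-1})-g_t(D_t^*),
\qquad\varphi(z)=\frac{z^2}{2k^2\Xi(1+z)}.
\tag{18}
$$

The function $\varphi$ is increasing and unbounded on $[0,\infty)$. If $\gamma_t>\gamma_{t-1}$, then (18) forces $\varphi(\gamma_t)\le G$. Thus $(\gamma_t)$ and $(\gamma_t^-)$ are bounded.

It remains to show that the increment in (18) vanishes. By Remark 3.1, the Cauchy–Schwarz inequality and (17),

$$
|g_t(D_{t-1})-g_t(D_t^*)|\le R_0\sqrt{\Xi(1+\gamma_t^-)}\,\Big(\sum_j\frac{\alpha_{t,j}^2}{1+A_{t,jj}}\Big)^{1/2}.
$$

Each term of the last sum tends to zero. If $A_{t,jj}\to\infty$, this holds because the codes are bounded. Otherwise $\sum_t\alpha_{t,j}^2<\infty$, so $\alpha_{t,j}\to0$.

Let $\bar\gamma=\limsup_t\gamma_t$. Taking upper limits in (18) gives $\bar\gamma+\varphi(\bar\gamma)\le\bar\gamma$. Hence $\bar\gamma=0$. ∎

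**Remark 4.2.** The density condition holds for any signal distribution that is perturbed by independent nondegenerate Gaussian noise and then conditioned to lie in a centered ball. It does not imply (3). For example, if the ball has radius $R$, an atom of norm less than $\lambda/R$ is never used.

## 5. Conclusion

We have shown that online dictionary learning converges to the stationary set without the eigenvalue bound assumed since its introduction. More generally, strong convexity in stochastic majorization-minimization can be replaced by condition (5), which allows flat directions. Proposition B.2 shows that (5) cannot in turn be replaced by convexity.

The result is asymptotic, and the constant in Lemma 4.5 is too small to give a useful rate. The reordering step uses the independence of the samples and the Lipschitz dependence of the loss on the data. Markovian data remain open, as does the single-pass update with forgetting weights or with arbitrary bounded data.

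## Appendix A. Second moments of Lasso codes

We work under the hypotheses of Theorem 4.2, and $R$ denotes the radius of the ball. For $D\in\Theta$, let $\alpha(x)$ be the lexicographically smallest optimal code, and put $H(D)=\mathbb E[\alpha(X)\alpha(X)^\top]$.

**Proposition A.1.** There is a constant $C_0$ such that

$$
\sum_jH(D)_{jj}v_j^2\le C_0\,v^\top H(D)v\qquad(D\in\Theta,\ v\in\mathbb R^k).
$$

*Proof.* Fix $D$. All optimal codes for $x$ have the same residual $\rho=\rho(x)$, by strict convexity of the squared norm. The optimality conditions state that $|\langle d_i,\rho\rangle|\le\lambda$ for all $i$, and that the optimal codes are exactly the vectors $\beta$ with

$$
D\beta=x-\rho,\qquad\beta_i\langle d_i,\rho\rangle=\lambda|\beta_i|\quad(1\le i\le k).
\tag{19}
$$

The atoms indexed by the support of $\alpha(x)$ are linearly independent. Otherwise, for a null vector $z$ on that support, both $\alpha(x)\pm\eta z$ would satisfy (19) for small $\eta>0$. One of them would be lexicographically smaller.

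Fix $j$ and define

$$
\tau=\min\Big\{\frac14,\frac\lambda{2R}\Big\},\qquad\Lambda=\tau(I+e_je_j^\top),\qquad T(x)=\rho(x)+D\Lambda\alpha(x).
$$

We establish three properties of $T$.

*First, $\alpha(T(x))=\Lambda\alpha(x)$.* The vector $\Lambda\alpha(x)$ has the same signs as $\alpha(x)$. It is therefore optimal for $T(x)$, with residual $\rho(x)$. Suppose that an optimal code $\beta$ for $T(x)$ were lexicographically smaller. Then $\alpha(x)+\eta(\beta-\Lambda\alpha(x))$ would satisfy (19) for small $\eta>0$ and would be smaller than $\alpha(x)$, a contradiction. In particular, $T(x)$ determines both $\alpha(x)$ and $\rho(x)$, so $T$ is injective.

*Second, $T$ maps the ball into itself.* Write $\alpha=\alpha(x)$. By (19),

$$
\|x\|^2=\|\rho\|^2+2\lambda\|\alpha\|_1+\|D\alpha\|^2 .
$$

The same identity for $T(x)$, with $\|d_i\|\le1$ and $\|\alpha\|_1\le R^2/(2\lambda)$, gives

$$
\|T(x)\|^2\le\|\rho\|^2+4\lambda\tau\|\alpha\|_1+4\tau^2\|\alpha\|_1^2\le\|\rho\|^2+2\lambda\|\alpha\|_1\le\|x\|^2 .
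$$

*Third, $T$ is piecewise affine with Jacobian at least $\tau^k$.* On the Borel set where $\alpha(x)$ has support $J$ and sign vector $\sigma$,

$$
\alpha_J(x)=(D_J^\top D_J)^{-1}(D_J^\top x-\lambda\sigma),\qquad T(x)=x+D_J(\Lambda_J-I)\alpha_J(x).
$$

The linear part of this map has determinant $\det\Lambda_J\ge\tau^k$. For empty $J$, it is the identity.

Let $\chi$ be the ratio of the upper and lower bounds on the density. Changing variables on each piece and using injectivity, we get

$$
\mathbb E\big(v^\top\Lambda\alpha(X)\big)^2=\mathbb E\big(v^\top\alpha(T(X))\big)^2\le\chi\tau^{-k}\,v^\top H(D)v .
$$

Since $\tau v_j\alpha_j=v^\top\Lambda\alpha-\tau v^\top\alpha$, it follows that

$$
H(D)_{jj}v_j^2\le2(\chi\tau^{-k-2}+1)\,v^\top H(D)v .
$$

Sum over $j$. ∎

**Proposition A.2.** There is an almost surely finite $\Xi_0$ such that

$$
\sum_j(1+A_{t,jj})v_j^2\le\Xi_0\big(v^\top A_tv+\|v\|^2\big)\qquad(t\ge1,\ v\in\mathbb R^k).
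$$

*Proof.* Write $A_t=t_0I+\bar A_t+M_t$, where $\bar A_t=\sum_{s\le t}H(D_{s-1})$. Each entry $M_{t,ij}$ is a square-integrable martingale. Since the codes are bounded, its predictable quadratic variation is at most a constant times $\min\{\bar A_{t,ii},\bar A_{t,jj}\}$.

Such a martingale converges almost surely where its quadratic variation stays bounded. Elsewhere, its ratio to the quadratic variation tends to zero [4, Section 4.5]. Hence, for $\eta=1/(2kC_0)$, there is an almost surely finite $\zeta$ such that

$$
|M_{t,ij}|\le\eta\sqrt{\bar A_{t,ii}\bar A_{t,jj}}+\zeta\qquad\text{for all }t,i,j.
$$

By Proposition A.1 and the Cauchy–Schwarz inequality,

$$
v^\top A_tv\ge\frac1{2C_0}\sum_j\bar A_{t,jj}v_j^2-k\zeta\|v\|^2 .
$$

Combine this with $A_{t,jj}\le t_0+(1+\eta)\bar A_{t,jj}+\zeta$. ∎

## Appendix B. Two examples

**Proposition B.1.** Condition (3) can fail with probability one, even when $P$ has a bounded density and $D_0$ is orthonormal.

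*Proof.* Let $m=k=2$, $\lambda=1/2$, $t_0=1$ and $D_0=I$. Let $P$ be uniform on $[1,2]\times[-0.01,0.01]$. We show by induction that $d_{t,2}=e_2$ and that $d_{t,1}$ lies in the cone $\{z:|z_2|\le0.01z_1\}$.

Under this hypothesis, the best code that uses only the first atom has its coefficient in $[0,5]$. The second coordinate of its residual is at most $0.06<\lambda$ in absolute value. This code is therefore optimal, and no optimal code uses the second atom. The update leaves $d_2=e_2$ and makes $d_1$ a positive multiple of $e_1+\sum_s\alpha_{s,1}X_s$, which lies in the cone.

Thus $A_{t,22}=1$ for all $t$, and $\lambda_{\min}(A_t/t)\le1/t$. ∎

**Proposition B.2.** Parts (i) and (ii) of Theorem 4.1 are false if (5) is replaced by convexity. This is so even with uniform weights, affine surrogates and unique exact minimizers.

*Proof.* Let $\Theta=\operatorname{conv}\{e_1,-e_1,e_2,e_3\}\subset\mathbb R^3$, and let $X$ be uniform on $\{-1,1\}$. Write $\theta=(y_1,y_2,y_3)$ and $u(\theta)=y_2+2y_3$. Up to additive constants that make the functions nonnegative, set

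$$
\ell(x,\theta)=2xy_1-|u(\theta)|,\qquad g_0(\theta)=y_3-y_2/2,\qquad g_t(\theta)=2X_ty_1+\sigma_tu(\theta).
$$

Take $a_t=1$, $\theta_0=e_2$ and $\sigma_0=0$. Put $\sigma_t=-1$ if $\theta_{t-1}=e_2$. Otherwise put $\sigma_t=1$ if $\sigma_{t-1}=-1$, and $\sigma_t=0$ in the remaining case. Every $g_t$ majorizes $\ell_t$ on $\mathbb R^3$.

Let $Z_t=\sum_{s=1}^tX_s$ and $\Sigma_t=\sum_{s=1}^t\sigma_s$. The values of $S_t$ at $\pm e_1$, $e_2$ and $e_3$ are

$$
\pm2Z_t,\qquad\Sigma_t-\tfrac12,\qquad2\Sigma_t+1 .
$$

The walk $Z_t$ never vanishes at two consecutive times. An induction then gives two facts:

- $\Sigma_t=-1$ if $Z_{t-1}=0$, and $\Sigma_t=0$ otherwise;
- the unique minimizer of $S_t$ is $e_2$ if $Z_t=0$, and $-\operatorname{sign}(Z_t)e_1$ otherwise.

In particular, each $g_t$ is tight at $\theta_{t-1}$.

The walk is recurrent, so $\theta_t=e_2$ infinitely often. The objective $f=-|u|$ equals $-1$ at $e_2$ and $0$ at $\pm e_1$, so $f(\theta_t)$ does not converge. Moreover, $f$ is smooth near $e_2$ and has derivative $-1$ there in the feasible direction $e_3-e_2$. The limit point $e_2$ is therefore not stationary. ∎

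## References

[1] Alacaoglu, A. and Lyu, H. (2023). Convergence of first-order methods for constrained nonconvex optimization with dependent data. In *International Conference on Machine Learning*. arXiv:2203.15797.

[2] Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156.

[3] Beck, A. and Tetruashvili, L. (2013). On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23(4):2037–2060.

[4] Durrett, R. (2019). *Probability: Theory and Examples*, fifth edition. Cambridge University Press.

[5] Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192.

[6] Lyu, H. (2024). Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. *Journal of Machine Learning Research*, 25. arXiv:2201.01652.

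[7] Lyu, H., Needell, D., and Balzano, L. (2020). Online matrix factorization for Markovian data and applications to network dictionary learning. *Journal of Machine Learning Research*, 21.

[8] Lyu, H., Strohmeier, C., and Needell, D. (2022). Online nonnegative CP-dictionary learning for Markovian data. *Journal of Machine Learning Research*, 23. arXiv:2009.07612.

[9] Mairal, J. (2013). Stochastic majorization-minimization algorithms for large-scale optimization. In *Advances in Neural Information Processing Systems*. arXiv:1306.4650.

[10] Mairal, J., Bach, F., Ponce, J., and Sapiro, G. (2010). Online learning for matrix factorization and sparse coding. *Journal of Machine Learning Research*, 11:19–60.

[11] Mensch, A., Mairal, J., Thirion, B., and Varoquaux, G. (2018). Stochastic subsampling for factorizing huge matrices. *IEEE Transactions on Signal Processing*, 66(1):113–128.

[12] Razaviyayn, M., Sanjabi, M., and Luo, Z.-Q. (2016). A stochastic successive minimization method for nonsmooth nonconvex optimization with applications to transceiver design in wireless communication networks. *Mathematical Programming*, 157:515–545.

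[13] Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press.

[14] So, G., Mahajan, G., and Dasgupta, S. (2022). Convergence of online $k$-means. In *International Conference on Artificial Intelligence and Statistics*. arXiv:2202.10640.

[15] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
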